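\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}

\def\1{{\mathbf 1}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\P{{\mathcal P}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Er{{\mathrm{Er}}}
\def\Cov{{\mathrm{Cov}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large{\sc When does one areal interpolation method dominate?}\\[2mm]
{\sc Interacting counts on random source maps}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.}
Counts released on administrative zones often have to be transferred to a regular grid. We ask whether one method can dominate the others when nothing is known about the interactions between individuals or about their link with the auxiliary variable. We assume that the source zones are unions of grid cells, have bounded diameter, and form a stationary mixing random partition independent of the counts. The counts have bounded fourth moments and the region grows. For stationary ergodic populations, we determine the smallest mean square error that the data allow one to guarantee, and we construct one pycnophylactic predictor which attains it. This predictor is asymptotically at least as accurate as every local method that is linear in the source totals, on every population, if and only if the map has a two-point Pompeiu property. Without this property no predictor is. The property holds for every isotropic tessellation of the plane by simple polygons, however large they are, for all but countably many cell sizes. It fails for intervals and for grid-aligned rectangles at least two cells wide. In contrast, the best nonlinear predictor can be matched on all stationary ergodic populations if and only if the map contains arbitrarily large patches of one-cell zones.

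\smallskip
{\bf Keywords.} Areal interpolation, change of support, kriging, pycnophylactic property, Pompeiu property, minimax prediction.

\section{Introduction}

Population, housing and disease counts are usually published as totals over administrative zones, while many users need them on a grid. The transfer can be made by proportional weighting, by smoothing (Tobler 1979), by area-to-point kriging (Kyriakidis 2004) or by regression with latent spatial effects (see for example Villejo et al. 2026). The user has to choose among these methods without seeing the grid counts on which they would be judged.

Theoretical comparisons are scarce. Sadahiro (1999) computes the errors of elementary methods for randomly placed zones. Do, Thomas-Agnan and Vanhems (2015) use a Poisson point pattern whose intensity is affine in an auxiliary variable. They find that none of areal weighting, dasymetric weighting and Poisson regression always dominates, and that a scaled regression is asymptotically as accurate as the best predictor of their model. They leave aside patterns with interaction, and their simulations show that the advantage of regression can disappear when the model is wrong. Kriging allows for interaction, but it needs the covariance at cell level, which in practice comes from the deconvolution of a parametric variogram (Goovaerts 2008). Recently, Huang (2026) has described how zonal correlations depend on the fine scale spectrum when the zoning is independent of the data.

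This leaves a basic question. Is there a method which always dominates, with no model for the counts? We show that the answer depends only on the geometry of the source map, and we give it in three steps.

\begin{enumerate}
\item On every map, one predictor attains the best accuracy that can be guaranteed from the data, simultaneously for all stationary ergodic populations (Theorem \ref{minimax}).
\item All local linear methods, and for stationary populations kriging with the true mean and covariance, can be dominated if and only if the map has no \emph{ghost}, that is, no nonzero bounded symmetric function of two cells whose sum over every pair of zones is zero. This is also the exact condition under which the errors of linear methods can be estimated from source totals (Theorem \ref{linear}). Isotropic maps of the plane made of simple polygons have no ghost, for all but countably many cell sizes (Theorem \ref{geometry}).
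\item The best nonlinear predictor can be matched on all stationary ergodic populations if and only if the map contains arbitrarily large patches of one-cell zones (Theorem \ref{bayes}).
\end{enumerate}

These results need some restrictions. As in Do et al. (2015), targets are nested within sources. The map is random, stationary and mixing, its zones have bounded diameter, and it is independent of the counts. The counts have bounded fourth moments. Dominance is asymptotic, in a growing region. Our predictor has one tolerance parameter, which depends on the mixing speed of the map, and it is not computationally efficient.

Several ideas come from other fields. That irregular sampling can reveal what regular sampling hides goes back to Shapiro and Silverman (1960). The closest results we know are in universal denoising. Weissman et al. (2005) compete with all sliding window rules for an arbitrary signal, and Gemelos et al. (2006) introduce the worst case over all laws compatible with the observations, a criterion which we adopt. Both assume invertible memoryless channels, whereas aggregation is neither invertible nor memoryless. Tachella et al. (2023) observe that finitely many incomplete linear measurements cannot identify a general distribution, and therefore assume a low dimensional signal set. We make no such assumption. Finally, the absence of ghosts is a two-point analogue of the Pompeiu property, which polygons have because of their corners (Brown et al. 1973).

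Section \ref{model} presents the model and section \ref{methods} the predictors and error criteria. Section \ref{finite} studies the geometry of the map and gives a finite distance assessment of the errors. Section \ref{asymptotic} contains the asymptotic comparisons. The proofs are gathered in the appendix.

\section{Count data and random map model}\label{model}

The {\bf target zones} are the cells $t\in\Z^d$. We write $|t|$ for the maximum norm, $W_n=\{t:|t|\le n\}$, and $|A|$ for the number of cells of a set $A$. The shift $\theta_u$ moves the cell $u$ to the origin. For a function $y$ of one cell and a function $c$ of two cells,
$$y_A=\sum_{t\in A}y_t,\qquad c(A,B)=\sum_{s\in A}\sum_{t\in B}c(s,t).$$

The {\bf map} $\Pi$ is a random partition of $\Z^d$ into {\bf source zones}. Its law is $\mu$, and $S(t)$ is the zone containing $t$. A {\bf population} is a random field $(X_t,Y_t)_{t\in\Z^d}$ of pairs of nonnegative integers, with law $P$. Here $Y$ is the target variable and $X$ the auxiliary variable. We assume throughout:

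\begin{itemize}
\item[(C1)] The zones have diameter at most a constant $D$. The map is stationary and mixing: $\mu(F\cap\theta_u^{-1}F')\to\mu(F)\mu(F')$ as $|u|\to\infty$, for all events $F,F'$.
\item[(C2)] The population is independent of the map, and $\sup_t\E(X_t^4+Y_t^4)\le M$ for some finite $M$.
\end{itemize}

\noindent We denote by $\P_M$ the set of laws satisfying (C2) with a given $M$. It contains counts from Poisson, Cox, cluster and Gibbs patterns, as well as bounded deterministic arrays. The population is not assumed stationary unless we say so.

Let $Z_t=Y_{S(t)}$ be the total of the zone containing $t$. The complete data are $O=(\Pi,X,Z)$. At stage $n$, the region $\Omega_n$ is the union of the zones which meet $W_n$. We observe these zones, their totals, and $X$ on $\Omega_n$. Outside $\Omega_n$ we fill in one-cell zones with zero counts, which defines $\Pi^n$, $X^n$, $Y^n$ and the data $O^n$. A {\bf method} is any sequence of functions of $O^n$ with values in $\R^{\Omega_n}$.

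Two populations are {\bf indistinguishable}, written $P\sim P'$, if they give the same law to $O$.

\section{Methods}\label{methods}

\subsection{Prediction techniques}

A {\bf local rule} is a function $\varphi$ of $(S(t),X_t,Z_t)_{t\in W_r}$, for some $r$, such that $|\varphi|\le K\big(1+\sum_{t\in W_r}(X_t+Z_t)\big)$ for some $K$. It defines the method $\hat Y^\varphi_t=\varphi(\theta_tO^n)$. It is a {\bf linear rule} if
$$\varphi=w+\sum_{t\in W_r}w_tZ_t,$$
where $w$ and the $w_t$ are functions of $(S(t),X_t)_{t\in W_r}$ and the $w_t$ are bounded. The dependence on $X$ need not be linear. Examples are areal weighting $Z_0/|S(0)|$, dasymetric weighting $Z_0X_0/X_{S(0)}$ (with $0/0=0$), and, for fixed positive coefficients, the regression and scaled regression predictors
$$\alpha+\beta X_0,\qquad \frac{\alpha+\beta X_0}{\alpha|S(0)|+\beta X_{S(0)}}\,Z_0 .$$
Local linear smoothers and moving neighbourhood kriging with any fixed variogram are also linear rules.

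We now define a new predictor. The idea is to retain all the arrays which reproduce the source totals and look independent of the map, and to take their centre.

A \emph{cylinder} of the map is an event prescribing $S(t)$ for all $t$ in some $W_r$. A cylinder of the population prescribes $(X_t,Y_t)$ in the same way. List all pairs $(F_i,G_i)_{i\ge1}$ made of one cylinder of each kind, with repetitions if needed, so that the $i$-th pair has $r\le i$. For $y\in\N^{\Omega_n}$, extended by zero, let $\Lambda_n^y$ be the law of $\theta_t(\Pi^n,X^n,y)$ when $t$ is uniform in $W_n$, and put
$$\Delta_n(y)=\sum_{i\ge1}2^{-i}\big|\Lambda^y_n(F_i\cap G_i)-\Lambda^y_n(F_i)\Lambda^y_n(G_i)\big| .$$
Given a tolerance $\delta_n$, the {\bf plausible arrays} form the finite set
$$C_n=\big\{y\in\N^{\Omega_n}:\ y_S=Y_S\text{ for all zones }S\subset\Omega_n,\ \Delta_n(y)\le\delta_n\big\}.$$
With $L_n(u,y)=|W_n|^{-1}\sum_{t\in\Omega_n}(u_t-y_t)^2$, the {\bf universal predictor} is
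\begin{equation}\label{uni}
\hat Y^{UNI}=\mathop{\rm argmin}_{u\in\R^{\Omega_n}}\ \max_{y\in C_n}L_n(u,y),
\end{equation}
and $\rho_n$ denotes the value of the minimum. If $C_n$ is empty, we use areal weighting and set $\rho_n=0$.

Formula \eqref{uni} is a Chebyshev centre, as in optimal recovery (Micchelli and Rivlin 1977). It is unique by strict convexity. It lies in the convex hull of $C_n$, since projecting on this hull does not increase the distance to any point of $C_n$. Hence $\hat Y^{UNI}$ is nonnegative and pycnophylactic, that is, it preserves the source totals.

By (C1) and dominated convergence,
$$\varepsilon_n=\frac1n+\sum_{i\ge1}2^{-i}\Big(\frac1{|W_n|^2}\sum_{s,t\in W_n}\big|\Cov\big(\1_{F_i}(\theta_s\Pi),\1_{F_i}(\theta_t\Pi)\big)\big|\Big)^{1/2}\longrightarrow0 .$$
We fix any tolerance such that $\delta_n\to0$ and $\varepsilon_n/\delta_n\to0$. For instance $\delta_n=1/\log(n+1)$ suits all maps for which $\varepsilon_n$ decreases like a power of $n$. The predictor uses no other information on $\mu$, and none on $P$.

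\subsection{Prediction error criteria}

The realized error of a method MET is $L_n(\hat Y^{MET},Y)$ and its mean square error per cell is
$$\Er_n^{MET}(P)=\E\,L_n(\hat Y^{MET},Y).$$
For a stationary population and a function $f$ of the complete data, let $e(f,P)=\E(f(O)-Y_0)^2$. We use two unfeasible benchmarks:
$$\Er^{KRI}(P)=\inf_{\varphi\text{ linear}}e(\varphi,P),\qquad \Er^{BAY}(P)=\E\big(Y_0-\E(Y_0\mid O)\big)^2 .$$
The $L^2$ closure $\mathcal H$ of the linear rules contains all finite sums $w+\sum w_tZ_t$ whose coefficients are bounded measurable functions of $(\Pi,X)$. Thus $\Er^{KRI}$ is the error of kriging from all source totals, with the true conditional mean and covariance of $Y$ given $X$. The second benchmark is the error of the best predictor when $P$ is known.

If, given $X$, the $Y_t$ are independent Poisson variables with means $\lambda_t$, then $\E(Y_0\mid O)=Z_0\lambda_0/\lambda_{S(0)}$. This is the composite predictor of Do et al. (2015), and the two benchmarks coincide.

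\section{What the source totals reveal: finite distance assessment}\label{finite}

\subsection{Geometry of the map}

A pair $(A,B)$ of finite sets is {\bf possible} if, with positive probability, both are zones of $\Pi$. We allow $A=B$, and then call $A$ a possible zone. A symmetric function $c:\Z^d\times\Z^d\to\R$ is {\bf invisible} if
$$c(A,B)=0\quad\text{for every possible pair }(A,B).$$
A {\bf ghost} is a nonzero bounded invisible function. The word is borrowed from tomography.

In the next theorem, a vertex of a polygon is a boundary point where the interior angle differs from $\pi$.

\begin{theorem}\label{geometry}
\begin{itemize}
\item[(a)] Consider a random locally finite tessellation of $\R^2$ by simple polygons, whose law is invariant under translations and rotations. For a cell size $\tau>0$, put $s,t\in\Z^2$ in the same zone when $\tau s$ and $\tau t$ lie in the same polygon. Call $\tau$ exceptional if, with positive probability, the distance from some vertex to another vertex, or to the line through a side, equals $\tau\sqrt k$ for an integer $k\ge1$. At most countably many $\tau$ are exceptional. For every other $\tau$, the only invisible function is zero.
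\item[(b)] Let $d\ge2$ and let $\Pi_0$ satisfy (C1). Let the $\xi_t$ be i.i.d., independent of $\Pi_0$, with support $\{-1,0,1\}^d$. Put $s,t$ in the same zone when $s+\xi_s$ and $t+\xi_t$ lie in the same zone of $\Pi_0$. Then the only invisible function is zero.
\item[(c)] If almost surely every cell $t$ shares its zone with $t-e_1$ or with $t+e_1$, where $e_1=(1,0,\dots,0)$, then the map has a ghost.
\end{itemize}
\end{theorem}

The map in (a) satisfies (C1) when the tessellation is mixing and its polygons have bounded diameter. An example is the Voronoi tessellation of a saturated random sequential packing of discs of radius $r$ (Penrose 2001). It is mixing because it is a factor of a Poisson process. Each of its polygons contains a disc of radius $r$ and has diameter at most $4r$. Since $r/\tau$ can be arbitrarily large, the absence of ghosts does not require any small zone.

Part (c) covers intervals of length at least two on the line, and grid-aligned rectangles of width at least two. Part (b), whose map also satisfies (C1), shows that in the plane this obstacle is fragile. It disappears when an arbitrarily small proportion of the boundary cells is reassigned at random.

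\subsection{Unbiased assessment of the errors}

For the maps of parts (a) and (b), the error of a linear rule on a given target has an exactly unbiased estimator, of the type introduced by Horvitz and Thompson (1952).

\begin{proposition}\label{unbiased}
Suppose that the only invisible function is zero. For every linear rule $\varphi$ there is a function $\psi$ of the data in a fixed box, determined by $\varphi$ and $\mu$, such that for every population and every cell $t$
$$\E\big[\psi(\theta_tO)\mid X,Y\big]=\E\big[(\varphi(\theta_tO)-Y_t)^2\mid X,Y\big].$$
Suppose moreover that $\sum_u|\Cov(\1_F(\Pi),\1_{F'}(\theta_u\Pi))|<\infty$ for all cylinders $F,F'$. Then there is $K=K(\varphi,\mu)$ such that, for all $n$, $M$ and $P\in\P_M$,
$$\E\Big(\frac1{|W_n|}\sum_{t\in W_n}\big[\psi(\theta_tO)-(\varphi(\theta_tO)-Y_t)^2\big]\Big)^2\le\frac{K(1+M)}{|W_n|}.$$
\end{proposition}

The error at cell level is thus estimated at the parametric rate, even if no cell count is ever released. The constant $K$ may be very large when the zones contain many cells.

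\subsection{Toy example}

Take three consecutive cells. In a first population their counts are $(1,1,0)$ or $(0,1,1)$, with equal probabilities. In a second one they are $(1,0,1)$ or $(0,2,0)$. If the first cell is separated from the other two, the totals are $(1,1)$ or $(0,2)$ with equal probabilities in both populations. The laws of the totals also agree if only the last cell is separated. In both cases, a user who knows the population recovers the three counts exactly by a linear formula. A user who does not know it has a total squared error of at least $1/2$, on average over the two populations. Repeating the experiment does not help as long as the middle cell is always merged with a neighbour. This is the mechanism of part (c).

Suppose on the contrary that a cell $p$ may or may not be attached to a zone $A$, that a cell $q$ may or may not be attached to a zone $B$, and that the four combinations occur. Then
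$$y_py_q=y_{A\cup p}\,y_{B\cup q}-y_{A\cup p}\,y_B-y_A\,y_{B\cup q}+y_A\,y_B,$$
and each product on the right is observed with positive probability. This requires that $p$ and $q$ can lie on boundaries at the same time. On the line, long zones prevent this for some distances. In the plane they do not, because every circle centred on a boundary point meets a boundary.

\section{Relative accuracy of the methods: asymptotic assessment}\label{asymptotic}

\subsection{The best attainable accuracy}

For a stationary population $P$, let $[P]$ be the set of stationary populations $P'\sim P$. No amount of data separates its members, so a guarantee based on the data has to hold for all of them. Put
$$\Er^*(P)=\sup_{P'\in[P]}\Er^{BAY}(P').$$

\begin{theorem}\label{minimax}
Under (C1) and (C2), let $P$ be stationary and ergodic. Every method satisfies, for every $n$,
$$\sup_{P'\in[P]}\Er_n^{MET}(P')\ge\Er^*(P).$$
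The universal predictor satisfies
$$\lim_{n\to\infty}\ \sup_{P'\in[P]}\Er_n^{UNI}(P')=\Er^*(P),\qquad \lim_{n\to\infty}\E|\rho_n-\Er^*(P)|=0 .$$
\end{theorem}

The same predictor is therefore asymptotically minimax on all the classes $[P]$ at once, and the observable quantity $\rho_n$ estimates the optimal error. It remains to compare $\Er^*$ with the two benchmarks.

\subsection{Comparison with linear methods}

\begin{theorem}\label{linear}
Under (C1) and (C2), the following statements are equivalent.
\begin{itemize}
\item[(i)] The map has no ghost.
\item[(ii)] For every linear rule $\varphi$ and every $M$,
$$\sup_{P\in\P_M}\E\big(L_n(\hat Y^{UNI},Y)-L_n(\hat Y^\varphi,Y)\big)_+\longrightarrow0 .$$
\item[(iii)] Some method satisfies $\limsup_n\Er_n^{MET}(P)\le\Er^{KRI}(P)$ for every stationary ergodic $P$.
\item[(iv)] For every linear rule $\varphi$ there are statistics $\hat L_n(O^n)$ such that $\E|\hat L_n-L_n(\hat Y^\varphi,Y)|\to0$ for every stationary ergodic $P$.
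\end{itemize}
When they hold, $UNI$ satisfies (iii) for every stationary $P$. Moreover (iv) holds uniformly on $\P_M$ with $\hat L_n=L_n(\hat Y^\varphi,y)$ for any choice of $y\in C_n$, and $\hat L_n=0$ if $C_n$ is empty.
\end{theorem}

Statement (ii) concerns realized errors and needs no stationarity of the population. On a map without ghost, the universal predictor does asymptotically at least as well as each of the classical rules of section \ref{methods}, whichever of them happens to suit the population. For stationary populations which are Poisson given $X$, it attains the error of the composite predictor whatever the relation between the intensity and $X$. In the presence of interaction, it is at least as accurate as kriging with the true covariance. The last assertion says that any plausible array can stand in for the true counts when linear methods are evaluated.

The converse applies to all methods, linear or not. A single ghost produces two indistinguishable count populations such that every method falls short of kriging by a fixed amount on at least one of them.

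\subsection{Comparison with the best predictor}

\begin{theorem}\label{bayes}
Under (C1) and (C2), the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $r$, with positive probability each cell of $W_r$ is a zone by itself.
\item[(ii)] $\Er_n^{UNI}(P)\to\Er^{BAY}(P)$ for every stationary ergodic $P$.
\item[(iii)] Some method satisfies $\Er_n^{MET}(P)\to\Er^{BAY}(P)$ for every stationary $P$ with bounded counts and finite range of dependence.
\end{itemize}
\end{theorem}

Condition (i) means that the true grid counts are released on arbitrarily large patches. Irregular boundaries cannot replace it. For the Voronoi example with $r/\tau$ large and $\tau$ not exceptional, kriging with the true covariance can therefore always be matched, while the best predictor cannot.

\section{Conclusion}

We have determined when one areal interpolation method can dominate the others, for counts with arbitrary interactions aggregated on a map satisfying (C1) and (C2). A method which is asymptotically minimax on every class of indistinguishable populations generated by a stationary ergodic law always exists. It dominates the linear methods exactly when the map has no ghost, and it always matches the best predictor exactly when the map has arbitrarily large fully resolved patches. For linear methods, what decides the matter is the way boundaries can be placed relative to pairs of cells. Large zones are not in themselves an obstacle.

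Three limitations remain. The universal predictor requires a search over exponentially many arrays, and we have no rate for its convergence. The positive geometric results use the fact that source totals are sums over whole cells, and do not cover cells whose population is cut by a boundary. Finally, administrative zones are often drawn according to the population, which (C2) excludes.

\section{Appendix}

\subsection{Proofs}

The letter $K$ denotes constants which may change from line to line. Since there are countably many pairs of finite sets, almost surely all pairs of zones of $\Pi$ are possible.

\subsubsection{Proof of Theorem \ref{geometry}}

\noindent{\it Part (a).} The distances in the statement form a countable family of random variables, and each has at most countably many atoms. Hence at most countably many $\tau$ are exceptional. Fix another $\tau$, rescale so that $\tau=1$, and let $c$ be invisible. We take the polygons to be open, and $\|\cdot\|$ is the Euclidean norm.

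By invariance and Fubini's theorem, we can fix a realization of the tessellation with two properties. First, no distance from a vertex to a vertex, or to the line through a side, equals $\|s-t\|$ with $s\ne t$ in $\Z^2$. Second, for almost every rigid motion $g$ and all polygons $S,S'$,
\begin{equation}\label{Q}
Q_{S',S}(g):=\sum_{s,t}c(s,t)\1_{S'}(gs)\1_{S}(gt)=0 .
\end{equation}
The sum is finite, and it is locally constant at each $g$ which sends no lattice point to $\partial S\cup\partial S'$. So \eqref{Q} holds at every such $g$.

\emph{Moving one point across a side.} Fix $p\in\Z^2$ and a polygon $S$. Let $I$ be an open boundary segment which contains no vertex and separates two polygons $S_1,S_2$, labelled so that $S\ne S_2$. For $z=(x,\phi)\in I\times\R$ put
$$g_zt=x+R_\phi(t-p),\qquad V(z)=\sum_{t\ne p}c(p,t)\1_S(g_zt),$$
where $R_\phi$ is the rotation of angle $\phi$. A circle meets a segment in at most two points. Hence, for almost every $z$, no $g_zt$ with $t\neq p$ lies on $\partial S\cup\partial S_1$. For such $z$, translate $g_z$ slightly so that $p$ is sent first into $S_1$ and then into $S_2$, and subtract the two values of $Q_{S_1,S}$. This gives
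\begin{equation}\label{V}
V(z)=0\ \text{ if }S\ne S_1,\qquad 2V(z)+c(p,p)=0\ \text{ if }S=S_1 .
\end{equation}
So $V$ equals a constant $V_0$ almost everywhere. By local constancy, $V(z)=V_0$ whenever no $g_zt$ with $t\ne p$ lies on $\partial S$.

\emph{Placing a second point at a vertex.} Let $q\ne p$ and let $v$ be a vertex of $S$. The circle with centre $v$ and radius $\|q-p\|$ contains a boundary point $x_0$ of the tessellation. Otherwise it would lie in one open polygon, which is simply connected and would therefore contain $v$. By our choice of realization, $x_0$ is not a vertex, so it belongs to a segment $I$ as above, and $I$ is not tangent to the circle. Choose $z_0=(x_0,\phi_0)$ with $g_{z_0}q=v$. Since $I$ is not perpendicular to $v-x_0$, the derivative $J$ of $z\mapsto g_zq$ at $z_0$ is invertible.

Consider any $t\notin\{p,q\}$ with $g_{z_0}t\in\partial S$. This point is at distance $\|t-q\|$ from $v$, so it is not a vertex, and it is interior to a side $I'$ of $S$. The signed distance from $g_zt$ to the line through $I'$ has a nonzero gradient at $z_0$. Indeed, if the gradient vanished, $I'$ would be parallel to $I$ and perpendicular to $g_{z_0}t-x_0$. An endpoint of $I'$ would then be at distance $\|t-p\|$ from the line through $I$, which is excluded.

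Now take a direction $\zeta$ in the $z$-plane, outside a finite union of lines, and $\eta>0$ small. Each $t$ of the previous paragraph is sent into $S$ at exactly one of the two points $z_0\pm\eta\zeta$. For the other $t\notin\{p,q\}$, the indicator $\1_S(g_zt)$ is constant near $z_0$. Let $\mathcal C$ be the open cone that coincides with $S-v$ near the origin. Then
$$2V_0=V(z_0+\eta\zeta)+V(z_0-\eta\zeta)=V_1+c(p,q)\big[\1_{\mathcal C}(J\zeta)+\1_{\mathcal C}(-J\zeta)\big],$$
where $V_1$ does not depend on $\zeta$. As the angle of $\mathcal C$ is not $\pi$, the bracket takes two different values on nonempty open sets of directions. Thus $c(p,q)=0$ for all $p\ne q$. Then $V\equiv0$, and \eqref{V} with $S=S_1$ gives $c(p,p)=0$.

\medskip
\noindent{\it Part (b).} Call a cell $t$ \emph{inner} if $t+\{-1,0,1\}^d$ lies in one zone of $\Pi_0$. We first show that, for $p\ne q$, with positive probability neither $p$ nor $q$ is inner.

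Let $h=q-p$ and take a square of side $D+2$ cells in a coordinate plane. Suppose that for each $u$ in the square, $u$ or $u+h$ is inner. Colour $u$ black if it is inner and white otherwise. By the Hex theorem (Gale 1979), every two-colouring of a square contains a path of one colour, with steps of maximum norm one, which joins two opposite sides. This path, or its translate by $h$, consists of inner cells. It therefore lies in one zone, whose diameter exceeds $D$. This is impossible, and the claim follows by stationarity.

Label each cell $t$ by the zone $\ell(t)$ of $\Pi_0$ containing $t+\xi_t$. If $p$ and $q$ are not inner, $p$ can take two labels $a\ne a'$ and $q$ two labels $b\ne b'$. Given $\Pi_0$ and the other labels, the four combinations have positive probability. So we can fix $\Pi_0$ and the other labels in such a way that all pairs of zones are possible in each of the four resulting maps.

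Attach an indeterminate $z_\ell$ to each label in $\{a,a',b,b'\}$ and put $z_\ell=0$ for the other labels. If $c$ is invisible, the polynomial $\sum_{s,t}c(s,t)z_{\ell(s)}z_{\ell(t)}$ is zero for the four maps. The alternating sum of these four polynomials is $2c(p,q)(z_a-z_{a'})(z_b-z_{b'})$, so $c(p,q)=0$. Once all off-diagonal terms are known to vanish, changing only the label of $p$ gives $c(p,p)(z_a^2-z_{a'}^2)=0$.

\medskip
\noindent{\it Part (c).} Let $u=\1_{\{0\}}-\1_{\{-e_1\}}$ and $v=\1_{\{0\}}-\1_{\{e_1\}}$. Almost surely, one of these two functions sums to zero on all zones of the map. Hence $c(s,t)=u_sv_t+v_su_t$ is invisible, and $c(0,0)=2$. \qed

\subsubsection{Proof of Proposition \ref{unbiased}}

Consider the vector space of quadratic forms in finitely many of the variables $y_t$. Its algebraic dual is the space of all symmetric functions $c$, acting by $y_sy_t\mapsto c(s,t)$. By hypothesis, only the zero functional vanishes on all the forms $y_Ay_B$ with $(A,B)$ possible. These forms therefore span the space, and for each $h$ there is a finite identity
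$$y_0y_h=\sum_jb_j\,y_{A_j}y_{B_j}$$
with possible pairs $(A_j,B_j)$. Consequently
$$\sum_jb_j\,Y_{A_j+t}Y_{B_j+t}\,\frac{\1\{A_j+t\text{ and }B_j+t\text{ are zones}\}}{\Pr(A_j\text{ and }B_j\text{ are zones})}$$
is a function of the data near $t$, with conditional mean $Y_tY_{t+h}$ given $(X,Y)$. Differentiating the identity for $h=0$ in the direction of the constant array gives $2y_0=\sum_jb_j(|A_j|y_{B_j}+|B_j|y_{A_j})$. This yields an unbiased estimator of $Y_t$ in the same way.

The quantity $\E[(\varphi(O)-Y_0)^2\mid X,Y]$ is a polynomial of degree at most two in finitely many $Y_s$, whose coefficients are known local functions of $X$. Define $\psi$ by replacing each monomial by its estimator. This proves the first assertion.

For some $r$, the $t$-th summand in the second assertion depends on the map only through the zones of the cells of $t+W_r$, and it is centred given $(X,Y)$. So it can be written $\sum_Fa_{t,F}(X,Y)\,(\1_F(\theta_t\Pi)-\mu(F))$, where $F$ runs over the finitely many cylinders on $W_r$. The coefficients have at most quadratic growth in finitely many counts, so $\E a_{t,F}^2\le K(1+M)$. Expanding the square and using the summability of the covariances gives the bound. \qed

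\subsubsection{Two lemmas on plausible arrays}

\begin{lemma}\label{cover}
For every population, $\Pr(Y^n\notin C_n)\le6d\,\varepsilon_n/\delta_n$.
\end{lemma}

\begin{proof}
Fix $i$ and let $f_t=\1_{F_i}(\theta_t\Pi)$ and $g_t=\1_{G_i}(\theta_t(X,Y))$. With bars denoting averages over $W_n$,
$$\overline{fg}-\bar f\bar g=\frac1{|W_n|}\sum_{t\in W_n}(f_t-\mu(F_i))(g_t-\bar g).$$
Condition on the population and use $|g_t-\bar g|\le1$. The second moment of this expression is at most $|W_n|^{-2}\sum_{s,t}|\Cov(f_s,f_t)|$. Replacing $(\Pi,X,Y)$ by $(\Pi^n,X^n,Y^n)$ changes $(f_t,g_t)$ for a proportion at most $di/n$ of the cells, and hence changes the expression by at most $3di/n$. Summing over $i$ gives $\E\Delta_n(Y^n)\le6d\varepsilon_n$, and Markov's inequality concludes.
\end{proof}

Let $M_n=|W_n|^{-1}\sum_{t\in\Omega_n}(X_t^4+Z_t^4)$. Since $Z_t\le Y_{t+W_D}$, we have $\E M_n\le KM$ on $\P_M$. The true array, the plausible arrays and $\hat Y^{UNI}$ all lie between $0$ and $Z_t$ at each cell. By the Cauchy--Schwarz inequality, for a fixed local rule $\varphi$, the squares of
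$$\rho_n,\qquad L_n(\hat Y^{UNI},Y),\qquad \max_{y\in C_n\cup\{Y^n\}}L_n(\hat Y^\varphi,y)$$
are at most $K(1+M_n)$. These variables are thus \emph{bounded in $L^2$}, uniformly in $n$ and in $P\in\P_M$.

Call a deterministic sequence of data sets, indexed by an infinite set of stages $n$, \emph{regular} if $M_n$ is bounded and the frequency in $W_n$ of each cylinder $F$ of the map tends to $\mu(F)$.

\begin{lemma}\label{limit}
Take a regular sequence and arrays $y^n\in C_n$. Along a subsequence, $\Lambda_n^{y^n}$ converges weakly to $\mu\otimes P'$ for a stationary population $P'$, and $L_n(\hat Y^\varphi,y^n)\to e(\varphi,P')$ for every local rule $\varphi$. The law of $O$ under $P'$ is the limit, along this subsequence, of the law of $\theta_tO^n$ for $t$ uniform in $W_n$.
\end{lemma}

\begin{proof}
We use the product topology, in which local functions are continuous and the set of maps with zones of diameter at most $D$ is compact. For every cell $s$ we have $\int(x_s^4+y_s^4)\,d\Lambda_n^{y^n}\le M_n$. So the sequence is tight. Along a convergent subsequence, the integrals of local functions of at most quadratic growth converge, by uniform integrability.

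The limit has finite fourth moments. It is stationary because a fixed shift changes only a proportion $O(1/n)$ of $W_n$. Its map marginal is $\mu$ by regularity. It is a product measure because $\Delta_n(y^n)\le\delta_n\to0$.

The loss $L_n(\hat Y^\varphi,y^n)$ differs from $\int(\varphi-y_0)^2d\Lambda_n^{y^n}$ only by the cells of $\Omega_n\setminus W_n$. By the Cauchy--Schwarz inequality they contribute at most $K((1+M_n)/n)^{1/2}$. Finally, the data are a continuous function of the configuration, and the data of $(\Pi^n,X^n,y^n)$ are $O^n$. This gives the last assertion.
\end{proof}

\subsubsection{Proof of Theorem \ref{minimax}}

Under a stationary $P'$, every function of the data has mean square error at least $\Er^{BAY}(P')$ at each cell of $W_n$. This gives the lower bound.

The set $[P]$ is convex. Since $Y_0\le Z_0$ and the law of $(X_0,Z_0)$ is the same throughout $[P]$, it is contained in one class $\P_M$. It is therefore tight, and it is weakly closed, so it is compact. For a bounded local rule $\varphi$, the function $P'\mapsto e(\varphi,P')$ is affine and continuous on $[P]$. It is also convex in $\varphi$.

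The minimax theorem of Fan (1953) allows one to exchange the infimum and the maximum for a function which is convex in one variable, and concave and continuous in a second variable ranging over a compact convex set. Bounded local rules are dense among square integrable functions of $O$, so
\begin{equation}\label{fan}
\inf_\varphi\max_{P'\in[P]}e(\varphi,P')=\max_{P'\in[P]}\inf_\varphi e(\varphi,P')=\Er^*(P).
\end{equation}

The law $\mu\otimes P$ is ergodic, being the product of a mixing law and an ergodic law. By the ergodic theorem, almost surely the sequence $(O^n)$ is regular and its empirical law converges to the law of $O$. All the limits in Lemma \ref{limit} then belong to $[P]$. When $C_n$ is not empty, $\rho_n\le\max_{y\in C_n}L_n(\hat Y^\varphi,y)$. Hence
$$\limsup_n\rho_n\le\max_{P'\in[P]}e(\varphi,P')$$
for every bounded local rule, and \eqref{fan} gives $\limsup_n\rho_n\le\Er^*(P)$ almost surely. By the $L^2$ bound, $\E(\rho_n-\Er^*(P))_+\to0$.

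The law of $\rho_n$ is the same throughout $[P]$, and $L_n(\hat Y^{UNI},Y)\le\rho_n$ when $Y^n\in C_n$. By the lower bound, Lemma \ref{cover} and the $L^2$ bound,
$$\Er^*(P)\le\sup_{P'\in[P]}\Er_n^{UNI}(P')\le\E\rho_n+K(\varepsilon_n/\delta_n)^{1/2}\le\Er^*(P)+o(1).$$
This proves the first limit and shows that $\E\rho_n\to\Er^*(P)$. The second limit follows. \qed

\subsubsection{Proof of Theorem \ref{linear}: maps without ghost}

Assume (i). We first show that for stationary populations
\begin{equation}\label{same}
P\sim P'\quad\Longrightarrow\quad e(\varphi,P)=e(\varphi,P')\ \text{ for every linear rule }\varphi .
\end{equation}
For a bounded measurable function $g$ of $X$, the function $c(s,t)=\E_P(gY_sY_t)-\E_{P'}(gY_sY_t)$ is bounded and symmetric. The variable $gY_AY_B\1\{A,B\text{ are zones}\}$ is a function of $O$. By (C2), this gives $\Pr(A,B\text{ are zones})\,c(A,B)=0$. So $c$ is invisible, and $c=0$. In the same way, $b_s=\E_P(gY_s)-\E_{P'}(gY_s)$ sums to zero on every possible zone. So $b_s+b_t$ is invisible, and $b=0$. The two populations thus have the same law of $X$ and the same first and second conditional moments of $Y$ given $X$. This proves \eqref{same}.

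Fix a linear rule and let
$$\kappa_n=\max_{y,y'\in C_n}\big|L_n(\hat Y^\varphi,y)-L_n(\hat Y^\varphi,y')\big|,$$
with $\kappa_n=0$ if $C_n$ is empty. Along every regular sequence, $\kappa_n\to0$. Otherwise we apply Lemma \ref{limit} successively to the two maximizing arrays, along a subsequence where $\kappa_n$ stays away from zero. The two limits are indistinguishable by the last assertion of the lemma, and their errors differ. This contradicts \eqref{same}.

By (C1), there are $\eta_n\to0$ such that the event $E_n=\{\sum_i2^{-i}|\Lambda_n(F_i)-\mu(F_i)|\le\eta_n\}$ has probability tending to one. Here $\Lambda_n(F_i)$ is the frequency of $F_i$, which involves only the map. For fixed $m$, the supremum of $\kappa_n$ over all data sets in $E_n\cap\{M_n\le m\}$ tends to zero, since any sequence of such data sets is regular. As $\Pr(M_n>m)\le KM/m$, we conclude that $\kappa_n\to0$ in probability, uniformly on $\P_M$.

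When $Y^n\in C_n$, we have
$$L_n(\hat Y^{UNI},Y)\le\rho_n\le\max_{y\in C_n}L_n(\hat Y^\varphi,y)\le L_n(\hat Y^\varphi,Y)+\kappa_n$$
and $|\hat L_n-L_n(\hat Y^\varphi,Y)|\le\kappa_n$. Lemma \ref{cover} and the $L^2$ bound now give (ii) and the uniform version of (iv).

Finally, $\E L_n(\hat Y^\varphi,Y)\to e(\varphi,P)$ for stationary $P$. So (ii) implies $\limsup_n\Er_n^{UNI}(P)\le\Er^{KRI}(P)$ for every stationary $P$, and in particular (iii).

\subsubsection{Proof of Theorem \ref{linear}: maps with a ghost}

\begin{lemma}\label{two}
If the map has a ghost, there are stationary ergodic populations $P_+\sim P_-$ and $\gamma>0$ such that, for every measurable function $f$ of $O$,
\begin{equation}\label{gap}
e(f,P_+)+e(f,P_-)\ge\Er^{KRI}(P_+)+\Er^{KRI}(P_-)+\gamma .
\end{equation}
\end{lemma}

The lemma completes the proof of the theorem. Applying \eqref{gap} at each cell of $W_n$ contradicts (iii). If (iv) held, $\E\hat L_n$ would be the same under $P_+$ and $P_-$, so that $e(\varphi,P_+)=e(\varphi,P_-)$ for all linear rules. Taking the infimum over these rules in \eqref{gap} would give $\gamma\le0$.

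\medskip
\noindent{\it Proof of Lemma \ref{two}.} We may assume that $f$ is square integrable.

Given a frequency $\omega\in\R^d$, let $U$ be uniform on the closure of the group $\{\omega\cdot t:t\in\Z^d\}$ in $\R/2\pi\Z$. Put $X_t=\chi(U+\omega\cdot t)$, where $\chi$ is an injection into $\N$ if this group is finite, and the indicator of a half circle otherwise. Then $X$ is stationary and ergodic, it determines $U$ almost surely, and $\E\cos^2U>0$. All the populations below are factors of the product of $X$ and an i.i.d. field. They are therefore stationary and ergodic.

Up to translation there are finitely many possible zones $A_1,\dots,A_k$. Let $\hat A_j(\xi)=\sum_{t\in A_j}e^{i\xi\cdot t}$.

\medskip
\noindent{\it Case 1: the $\hat A_j$ have a common real zero $\omega$.} Given $U$, let the $Y_t$ be independent Poisson variables with means $2\pm\cos(U+\omega\cdot t)$ under $P_\pm$. Given $(\Pi,U)$, the totals are independent Poisson variables with means $2|S|$, so $P_+\sim P_-$. The best predictors
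$$f_\pm=\frac{2\pm\cos U}{2|S(0)|}\,Z_0$$
belong to $\mathcal H$. Hence $e(f,P_\pm)=\Er^{KRI}(P_\pm)+\E(f-f_\pm)^2$, and \eqref{gap} holds with $\gamma=\frac12\E(f_+-f_-)^2>0$.

\medskip
\noindent{\it Case 2: the $\hat A_j$ have no common real zero.}

\emph{Step 1: ghosts decay away from the diagonal.} The functions $\overline{\hat A_j}/\sum_l|\hat A_l|^2$ are periodic and real analytic. Their Fourier coefficients $g_j(u)$ therefore satisfy $|g_j(u)|\le Ke^{-2a|u|}$ for some $a>0$, and
\begin{equation}\label{bezout}
\1_{\{0\}}=\sum_{j,u}g_j(u)\1_{A_j+u}\quad\text{in }\ell^1(\Z^d).
\end{equation}
In particular, a bounded function which sums to zero on all possible zones is zero.

Let $\mathcal V$ be the Banach space of bounded invisible functions with complex values. For $c\in\mathcal V$, \eqref{bezout} gives
$$c(s,t)=\sum_{j,l,u,v}g_j(u)g_l(v)\,c(A_j+s+u,\,A_l+t+v).$$
By mixing, there is $r_0$ such that $(A_j+s',A_l+t')$ is possible whenever $|s'-t'|>r_0$. So only the terms with $|u|+|v|\ge|s-t|-r_0$ contribute, and
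\begin{equation}\label{decay}
|c(s,t)|\le K\|c\|_\infty\,e^{-a|s-t|}.
\end{equation}

\emph{Step 2: there is a ghost with a single frequency.} We adapt a classical argument of Beurling (1945). The shifts $T_uc(s,t)=c(s+u,t+u)$ are commuting invertible isometries of $\mathcal V\ne\{0\}$, and $\mathcal V$ is closed under bounded pointwise limits. A boundary point of the spectrum of an operator is an approximate eigenvalue. So there are $\omega_1\in\R$ and $c_n\in\mathcal V$ of norm one with $\|T_{e_1}c_n-e^{i\omega_1}c_n\|_\infty\to0$.

After shifting $c_n$, we may assume that $|c_n(0,h_n)|\ge1/2$ for some $h_n$. The $h_n$ are bounded by \eqref{decay}. A pointwise limit of a subsequence is then a nonzero eigenvector of $T_{e_1}$. The eigenspace is again shift invariant and closed under bounded pointwise limits, so we can repeat the argument in the other coordinate directions. We obtain $\omega\in\R^d$ and $\tilde c\in\mathcal V\setminus\{0\}$ with $T_u\tilde c=e^{i\omega\cdot u}\tilde c$ for all $u$.

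By \eqref{bezout}, $\tilde c(A,\{t\})\ne0$ for some possible zone $A$ and some $t$. Translating $A$ and rescaling $\tilde c$, we get $\tilde c(A,\{0\})=1$. With $U$ and $X$ associated with $\omega$ as above, put $c_U=\mathrm{Re}(e^{iU}\tilde c)$. This function is invisible, $T_uc_U=c_{U+\omega\cdot u}$, and $c_U(A,\{0\})=\cos U$.

The row sums $\sum_tc_U(s,t)$ form a bounded function of $s$. Its sum over a possible zone $B$ is $\sum_{B'}c_U(B,B')=0$, where $B'$ runs over the zones of a map which contains $B$ and all of whose pairs are possible. So the row sums vanish, by \eqref{bezout}.

\emph{Step 3: three populations.} Choose $\nu(s,t)=Ke^{-a|s-t|}\ge|\tilde c(s,t)|$, and let $\lambda>0$ and $\sigma\in\{-1,0,1\}$. Given $U$, take independent Poisson variables $N_t$ with mean $\lambda$, and $N_{st}$ with mean $\lambda(\nu+\sigma c_U)(s,t)$ for all ordered pairs $(s,t)$. Let $P_\sigma$ be the law of $(X,Y)$, where
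$$Y_t=N_t+\sum_s(N_{st}+N_{ts}).$$
This is a Gauss--Poisson pattern, made of single individuals and of couples (Milne and Westcott 1972). All its moments are finite. Given $U$, its mean is $m=\lambda(1+2\sum_s\nu(s,0))$ and its covariance is
$$\lambda(\Gamma+2\sigma c_U),\qquad\text{where }\ \Gamma(s,t)=2\nu(s,t)+(m/\lambda)\1_{s=t}.$$
The operator $\Gamma$ does not depend on $\lambda$ and is bounded on $\ell^2(\Z^d)$. It dominates the identity, because of the independent terms $N_t$.

Given $(\Pi,U)$, the totals are determined by the sums $N_B=\sum_{t\in B}N_t$ and $N_{BB'}=\sum_{s\in B,t\in B'}N_{st}$ over zones $B,B'$. These are independent Poisson variables with means $\lambda|B|$ and $\lambda\nu(B,B')$, whatever $\sigma$. Hence $P_+\sim P_0\sim P_-$.

Given also these sums, $N_t$ has mean $N_B/|B|$ for $t\in B$, and $N_{st}$ has mean $N_{BB'}(\nu+\sigma c_U)(s,t)/\nu(B,B')$ for $s\in B$, $t\in B'$. So $\E_\sigma(Y_0f)$ is affine in $\sigma$. The same is true of $\E_\sigma Y_0^2$, while $\E_\sigma f^2$ is constant. Therefore
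\begin{equation}\label{mid}
e(f,P_+)+e(f,P_-)=2e(f,P_0)\ge2\,\Er^{BAY}(P_0).
\end{equation}

\emph{Step 4: under $P_0$, nonlinear prediction gains a bounded amount.} We work conditionally on $(\Pi,U)$. Let $w^0$ be the projection of $\1_{\{0\}}$, for the scalar product $\langle\cdot,\Gamma\cdot\rangle$, on the closed subspace of the elements of $\ell^2$ which are constant on zones. Put
$$r=\1_{\{0\}}-w^0,\qquad R=\sum_tr_t(Y_t-m).$$
Then $Y_0-R$ is a function of the data, $\E R^2=\lambda\langle r,\Gamma r\rangle$, and $\|r\|_2^2\le\langle r,\Gamma r\rangle\le\Gamma(0,0)$.

Let $\Phi$ be a bounded function of finitely many totals, viewed as a function of $Y$. Write $\nabla_t\Phi(Y)=\Phi(Y+\1_{\{t\}})-\Phi(Y)$, and put $w_t=\E\nabla_t\Phi$ and $v_{st}=\E\nabla_s\nabla_t\Phi$. The function $w$ has finite support and is constant on zones, so $\langle r,\Gamma w\rangle=0$. The identity $\E[Ng(N)]=\E N\,\E g(N+1)$ for a Poisson variable $N$ gives
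$$\Cov(\Phi,N_t)=\lambda w_t,\qquad\Cov(\Phi,N_{st})=\lambda\nu(s,t)(w_s+w_t+v_{st}).$$
Hence $\Cov(\Phi,Y_t)=\lambda(\Gamma w)_t+2\lambda\sum_s\nu(s,t)v_{st}$, and
\begin{equation}\label{FR}
\E(\Phi R)=2\sum_{s,t}r_t\,\nu(s,t)\,\lambda v_{st}.
\end{equation}

Consider the variables $H_{st}=(N_s-\lambda)(N_t-\lambda)/\lambda$ for $s\ne t$, and $H_{tt}=((N_t-\lambda)^2-N_t)/\lambda$. They are orthogonal for distinct unordered pairs, with second moments $1$ and $2$ respectively. The same Poisson identity gives $\E(\Phi H_{st})=\lambda v_{st}$. By Bessel's inequality, $\sum_{s,t}\lambda^2v_{st}^2\le2\E\Phi^2$. Applying the Cauchy--Schwarz inequality to \eqref{FR}, we get
$$(\E\,\Phi R)^2\le K_0\,\E\Phi^2,\qquad K_0=8\,\Gamma(0,0)\sum_s\nu(s,0)^2 .$$
Such functions $\Phi$ are dense among square integrable functions of the totals, so $\E(R\mid O)$ has second moment at most $K_0$. Removing the conditioning,
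\begin{equation}\label{low}
\Er^{BAY}(P_0)\ge\lambda\,\E\langle r,\Gamma r\rangle-K_0,
\end{equation}
where $K_0$ does not depend on $\lambda$.

\emph{Step 5: under $P_\pm$, kriging gains an amount proportional to $\lambda$.} Let $g=2\cos U\,\1_A/\Gamma(A,A)$ if $A$ is a zone, and $g=0$ otherwise. Under $P_\sigma$, the predictor $m+\sum_t(w^0_t+\sigma g_t)(Y_t-m)$ belongs to $\mathcal H$, being the $L^2$ limit of its truncations to the zones meeting $W_n$. Its conditional error is
$$\lambda\big\langle r-\sigma g,(\Gamma+2\sigma c_U)(r-\sigma g)\big\rangle .$$
The sum of these errors for $\sigma=\pm1$ is $2\lambda\big(\langle r,\Gamma r\rangle+\langle g,\Gamma g\rangle-4\langle g,c_Ur\rangle\big)$.

If $A$ is a zone, then $\langle\1_A,c_Uw^0\rangle=0$, because $w^0$ is constant on zones and $c_U$ is invisible. So $\langle\1_A,c_Ur\rangle=\cos U$, and $\langle g,\Gamma g\rangle-4\langle g,c_Ur\rangle=-4\cos^2U/\Gamma(A,A)$. It follows that
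\begin{equation}\label{up}
\Er^{KRI}(P_+)+\Er^{KRI}(P_-)\le2\lambda\big(\E\langle r,\Gamma r\rangle-\gamma_0\big),
\end{equation}
where $\gamma_0=4\Pr(A\text{ is a zone})\,\E\cos^2U/\Gamma(A,A)$ is positive and does not depend on $\lambda$. For $\lambda>K_0/\gamma_0$, inequalities \eqref{mid}, \eqref{low} and \eqref{up} give \eqref{gap} with $\gamma=2(\lambda\gamma_0-K_0)$. \qed

\subsubsection{Proof of Theorem \ref{bayes}}

Assume (i). On an event of positive probability which is independent of the population, the data contain $(X_t,Y_t)_{t\in W_r}$. So the law of $O$ determines $P$, and $[P]=\{P\}$. Theorem \ref{minimax} gives (ii). Since finite range of dependence implies ergodicity, (ii) implies (iii).

Suppose now that (i) fails for some $r$, and let $H=r+D$. Almost surely, two distinct cells of $W_H$ lie in the same zone. Call such a pair \emph{merged}. Among the families of pairs of distinct cells of $W_H$ which almost surely contain a merged pair, choose one, $(a_j,b_j)_{1\le j\le k}$, which is minimal for inclusion. By minimality, with positive probability $(a_1,b_1)$ is its only merged pair.

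We use a parity construction, related to the switching components of discrete tomography (Hajdu and Tijdeman 2001). A \emph{cluster} has $k$ individuals. The $j$-th one is at $a_j$ if $\sigma_j=1$ and at $b_j$ if $\sigma_j=-1$. Under $P_\pm$, the vector $\sigma$ is uniform among the sign vectors with $\prod_j\sigma_j=\pm1$. The cell counts of a cluster have the generating function
$$G_\pm(z)=2^{-k}\Big[\prod_j(z_{a_j}+z_{b_j})\pm\prod_j(z_{a_j}-z_{b_j})\Big].$$

Let the $\xi_t$ be i.i.d. uniform on $\{0,1\}$ and put $X_t=\xi_t\prod_{0<|s-t|\le2H+D}(1-\xi_s)$. At each $t$ with $X_t=1$, place an independent cluster translated by $t$, and let $Y$ count the individuals. Both populations are stationary, with bounded counts and finite range of dependence. No zone meets two of the boxes $t+W_H$ with $X_t=1$.

Given the map, the generating function of the zone totals of a cluster is obtained by making $z$ constant on zones. By stationarity, each translate of the family almost surely contains a merged pair, so the second product in $G_\pm$ vanishes. Hence $P_+\sim P_-$.

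With positive probability, $X_0=1$ and $(a_1,b_1)$ is the only merged pair. On this event, for $z$ constant on zones,
$$z_{a_1}\frac{\partial(G_+-G_-)}{\partial z_{a_1}}=2^{1-k}z_{a_1}\prod_{j\ge2}(z_{a_j}-z_{b_j}),$$
which is a nonzero polynomial in the zone variables. The left side is the difference between $P_+$ and $P_-$ of the conditional means of $Y_{a_1}\prod_Sz_S^{Y_S}$ given $(\Pi,X)$, the product being over the zones which meet $W_H$. So $\E_+(Y_{a_1}\mid O)$ and $\E_-(Y_{a_1}\mid O)$ differ with positive probability.

By stationarity, the same is true of $f_\pm=\E_\pm(Y_0\mid O)$. For every method and every $n$,
$$\Er_n^{MET}(P_+)+\Er_n^{MET}(P_-)\ge\Er^{BAY}(P_+)+\Er^{BAY}(P_-)+\tfrac12\E(f_+-f_-)^2 ,$$
and (iii) fails. \qed

\begin{thebibliography}{99}
\small

\bibitem{} Beurling, A. (1945). Un th\'eor\`eme sur les fonctions born\'ees et uniform\'ement continues sur l'axe r\'eel. {\it Acta Mathematica} 77, 127--136.

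\bibitem{} Brown, L., Schreiber, B. M. and Taylor, B. A. (1973). Spectral synthesis and the Pompeiu problem. {\it Annales de l'Institut Fourier} 23, 125--154.

\bibitem{} Do, V. H., Thomas-Agnan, C. and Vanhems, A. (2015). Accuracy of areal interpolation methods for count data. arXiv:1501.07506.

\bibitem{} Fan, K. (1953). Minimax theorems. {\it Proceedings of the National Academy of Sciences} 39, 42--47.

\bibitem{} Gale, D. (1979). The game of Hex and the Brouwer fixed-point theorem. {\it American Mathematical Monthly} 86, 818--827.

\bibitem{} Gemelos, G., Sigurj\'onsson, S. and Weissman, T. (2006). Universal minimax discrete denoising under channel uncertainty. {\it IEEE Transactions on Information Theory} 52. arXiv:cs/0504060.

\bibitem{} Goovaerts, P. (2008). Kriging and semivariogram deconvolution in the presence of irregular geographical units. {\it Mathematical Geosciences} 40, 101--128.

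\bibitem{} Hajdu, L. and Tijdeman, R. (2001). Algebraic aspects of discrete tomography. {\it Journal f\"ur die reine und angewandte Mathematik} 534, 119--128.

\bibitem{} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. {\it Journal of the American Statistical Association} 47, 663--685.

\bibitem{} Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.

\bibitem{} Kyriakidis, P. C. (2004). A geostatistical framework for area-to-point spatial interpolation. {\it Geographical Analysis} 36, 259--289.

\bibitem{} Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In {\it Optimal Estimation in Approximation Theory}, Plenum, 1--54.

\bibitem{} Milne, R. K. and Westcott, M. (1972). Further results for Gauss--Poisson processes. {\it Advances in Applied Probability} 4, 151--176.

\bibitem{} Penrose, M. D. (2001). Random parking, sequential adsorption, and the jamming limit. {\it Communications in Mathematical Physics} 218, 153--176.

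\bibitem{} Sadahiro, Y. (1999). Accuracy of areal interpolation: a comparison of alternative methods. {\it Journal of Geographical Systems} 1, 323--346.

\bibitem{} Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. {\it Journal of the Society for Industrial and Applied Mathematics} 8, 225--248.

\bibitem{} Tachella, J., Chen, D. and Davies, M. (2023). Sensing theorems for unsupervised learning in linear inverse problems. {\it Journal of Machine Learning Research} 24. arXiv:2203.12513.

\bibitem{} Tobler, W. R. (1979). Smooth pycnophylactic interpolation for geographical regions. {\it Journal of the American Statistical Association} 74, 519--530.

\bibitem{} Villejo, S. J., Diggle, P., Lindgren, F., Rue, H., Li, G., White, E., Wade, M. and Blangiardo, M. (2026). Spatially continuous modelling of aggregated outcome data. arXiv:2604.15452.

\bibitem{} Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S. and Weinberger, M. J. (2005). Universal discrete denoising: known channel. {\it IEEE Transactions on Information Theory} 51, 5--28.

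\end{thebibliography}

\end{document}
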